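# Randomized Kaczmarz with Adversarial Workers: Exact Convergence at Nearly the Noiseless Rate with Constant Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li and Needell showed that a mode-based randomized Kaczmarz method with adversarial workers converges up to a horizon that grows with the size of the adversarial errors. We remove the horizon. Our method consults a fixed number of workers per iteration and converges to the exact solution, in mean square and almost surely, at nearly the rate of the noiseless method. The number of workers does not depend on the matrix, the target accuracy or the size of the errors. The result holds for every matrix of full column rank and against adaptive adversaries, who may form a majority provided that the reliable workers are the largest category. Lower bounds show that the rate is nearly optimal, and that the number of workers has the optimal order when the categories have comparable sizes.

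## 1. Introduction

Large learning and inverse problems are routinely divided among many workers, some of which may be faulty or hostile [14]. Putting the same question to several workers makes a wrong update rare. It does not make it harmless, since one enormous update can undo any amount of progress. This paper asks how much redundancy an iterative method needs in order to converge as if no worker lied.

Our model problem is a consistent linear system $Ax^*=b$, where $A\in\mathbb R^{d_1\times d_2}$ has full column rank and nonzero rows $A_r$. Convex finite sums are treated in Appendix B. Put $a_r=A_r^\top/\|A_r\|$. The randomized Kaczmarz (RK) method draws a row $r$ from a distribution $\pi$ and replaces $x$ by $x+c^*a_r$, where

$$
c^*=\frac{b_r-A_rx}{\|A_r\|}=\langle a_r,x^*-x\rangle. \tag{1.1}
$$

Each step multiplies the mean squared error by at most $1-\lambda$ [20], where

$$
\lambda=\lambda_{\min}\Big(\sum_r\pi_ra_ra_r^\top\Big)\le\frac1{d_2}.
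$$

We allow any $\pi$ with $\lambda>0$. Sampling by squared row norms gives $\lambda=\sigma_{\min}^2(A)/\|A\|_F^2$. Uniform sampling gives $\lambda=\sigma_{\min}^2(\tilde A)/d_1$, where $\tilde A$ is the row-normalized matrix.

In the distributed setting, row $r$ is held by $N_r$ workers, and a central worker must obtain $c^*$ from them.

**Assumption 1.1.** The adversary knows $A$, $b$, the current row $r$ and the entire past. In each iteration, before any workers are sampled, it divides the holders of row $r$ into categories $C_0,\dots,C_k$, where $k\ge1$, subject to two rules.

- **(a)** $C_0$ contains at least a fraction $p_{r,0}$ of the holders. For $\ell\ge1$, $C_\ell$ contains at most a fraction $p_{r,\ell}<p_{r,0}$.
- **(b)** Workers in $C_0$ return $c^*$. The others return arbitrary numbers, which may be chosen after the sample is known. While one question is being repeated, no wrong value is returned by two different categories.

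The gap between the categories is measured by

$$
h=\min_{r,\ \ell\ge1}\big(\sqrt{p_{r,0}}-\sqrt{p_{r,\ell}}\big)^2>0.
$$

For $k=1$, the assumption describes an unrestricted Byzantine minority. For $k>1$, most workers may be adversarial.

The model of Huang, Li and Needell [12] is the special case in which the categories never change and category $\ell$ adds its own fixed error $e_{r,\ell}$ to $b_r$. Their method samples $d_0$ rows uniformly, takes a vote on each, and projects according to the largest mode. Their main theorem states that

$$
\mathbb E\|x_i-x^*\|^2\le\alpha_0^i\|x_0-x^*\|^2+\frac{1-\alpha_0^{i+1}}{1-\alpha_0}\sum_r\beta_r\sum_\ell\frac{e_{r,\ell}^2}{\|A_r\|^2},
\qquad \alpha_0=1-d_0Q_{\min}\lambda. \tag{1.2}
$$

Here $Q_{\min}$ bounds from below the probability that a given sampled row supplies the update, and the weights $\beta_r$ come from the distribution of the mode. The second term, called the horizon, does not decay, and the adversary can make it arbitrarily large.

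### 1.1. Contribution

We make three contributions.

1. **Exact convergence.** For any $\eta\in(0,1/4]$, a method using $O(h^{-1}\log(k/\eta))$ workers per iteration converges with no horizon and with contraction factor $1-(1-2\eta)\min\{\lambda,\eta\}$ (Theorem 3.2). The minimum equals $\lambda$ whenever $\eta\ge1/d_2$. The bound is uniform over all adversaries satisfying Assumption 1.1.
2. **Lower bounds.** A method that draws one new row per iteration cannot beat $1-\lambda$ in the worst case. When the categories have comparable sizes, a guarantee like ours requires on the order of $h^{-1}\log(k+1)$ randomly sampled workers per iteration (Section 3.3).
3. **Nonlinear problems.** The guarantee extends to smooth, strongly convex finite sums whose terms share a minimizer (Appendix B). A rigorous nonlinear extension was left open in [12].

### 1.2. Related work

**Kaczmarz method.** Strohmer and Vershynin [20] proved the linear rate of RK, and Needell [17] bounded its horizon under noise. The mode-based distributed method was developed in [16, 12]. Those papers also propose a block-list to deal with large errors, but (1.2) concerns the method without it. A block-list also relies on the adversarial workers keeping their identities.

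Quantile RK [10, 19] converges exactly under sparse corruption, including corruption that varies in time [7]. Cai, Chen, Ma and Wu [3] showed that, at a small constant corruption rate, it needs on the order of $\log T$ residuals per iteration to run for $T$ iterations. Battaglia et al. [1] treat corruption rates up to about 7% for streams of spherical rows. Chen, Liu, Needell and Yuan [4] obtain convergence for all time with on the order of $\log d_1$ residuals per iteration. These guarantees require little corruption, and either random rows or good conditioning of all large row submatrices. Jeong, Needell and Rebrova [13] tolerate any corruption rate below $1/2$ on isotropic streams, losing a factor $\log^2T$ in the exponent.

In those models a row is not checked by a second worker, so our theorem does not contain their results. It shows that when such checks are available, the logarithmic factors and the conditions on the matrix are unnecessary.

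**Robust optimization.** Voting among $O(h^{-1}\log(kT))$ workers makes $T$ consecutive updates correct with high probability. This standard argument (see [8]) gives no mean-square bound that is uniform in the errors. DRACO [5] is exact against $f$ adversaries at the price of $2f+1$ copies of each computation.

The closest idea to ours is the reactive redundancy of Gupta and Vaidya [9]. They request extra copies when a fault is detected, in order to expel a fixed Byzantine minority. They also suggest, without analysis, checking outlying gradients more often.

Three further ingredients have clear precedents. A Lyapunov function combining the error with a squared radius is standard for stochastic trust-region methods [6]. Enlarging a range on overflow and shrinking it otherwise is the zooming device of quantized control [2]. Making error probabilities decay faster than the possible damage grows is the principle behind anytime reliability [21]. What we add is a voting rule built from these ideas and a proof that a constant number of workers then suffices for every matrix.

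## 2. Method

The central worker stores the iterate, a radius, and a pool of replies to the current question. It accepts the mode of the pool only if the mode lies within the radius. Otherwise it doubles the radius and asks the same question again, keeping the earlier replies.

**Algorithm 1. Distributed randomized Kaczmarz with a pooled mode**

*Input:* $x_0$, any radius $R_0>0$, the number of workers $n$, and $\eta\in(0,1/4]$. The pool starts empty.

For $i=0,1,2,\dots$:

1. If the pool is empty, draw a row $r\sim\pi$ independently of the past.
2. Sample $n$ holders of row $r$ uniformly, with or without replacement. Ask each for (1.1) at $x=x_i$, and add the replies to the pool.
3. Let $c$ be a most frequent value in the pool, with ties broken arbitrarily.
4. If $|c|\le R_i$, **accept**: set $x_{i+1}=x_i+ca_r$ and $R_{i+1}=2^{-\eta}R_i$, and empty the pool.
5. Otherwise **reject**: set $x_{i+1}=x_i$ and $R_{i+1}=2R_i$.

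Every iteration, accepted or rejected, uses exactly $n$ replies. We call the iterations from the draw of a row through the next acceptance a *visit*.

Two effects drive the analysis. First, each rejection multiplies the squared size of a permissible step by four, while the enlarged pool reduces the bound on the probability of a wrong mode by much more. Second, it takes $1/\eta$ acceptances to undo one doubling. As long as the radius stays bounded, only about a fraction $\eta$ of the iterations can therefore be rejections.

## 3. Theoretical results

We first bound the probability of a wrong mode, then prove convergence, and finally turn to lower bounds. Assumption 1.1 is in force throughout. Visits are numbered $j=0,1,\dots$, and Table 1 collects the notation.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\delta$ | $k(1-h)^n$ |
| $\kappa$ | $\eta/5$ |
| $\mu$ | $\min\{\lambda,\eta\}$ |
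| $\alpha$ | Contraction factor $1-(1-2\eta)\mu$ |
| $\nu$ | $\log_4(1/\alpha)$ |
| $T_j$ | Number of iterations before visit $j$ |
| $v_j$ | Error $x_{T_j}-x^*$ at the start of visit $j$ |
| $s_j$ | Squared radius $R_{T_j}^2$ at the start of visit $j$ |
| $\Phi_j$ | $\lVert v_j\rVert^2+\kappa s_j$ |
| $\mathbb E_j$ | Expectation given everything before the row of visit $j$ is drawn |

### 3.1. Mode distribution

Fix a visit, and condition on its row and on everything before it. Let $M$ be the number of iterations in the visit. Let $B_m$ be the event that $M\ge m$ and the mode in the $m$-th iteration of the visit differs from $c^*$.

**Lemma 3.1.** *For all $m\ge1$, we have $\mathbb P(B_m)\le k(1-h)^{mn}\le\delta^m$. Moreover, $M<\infty$ almost surely.*

*Proof.* Fix $\ell\ge1$ with $p_{r,\ell}>0$, and put $u=\sqrt{p_{r,0}/p_{r,\ell}}>1$. Give a worker the score $1$ if it lies in $C_\ell$, the score $-1$ if it lies in $C_0$, and the score $0$ otherwise. The score $\xi$ of a uniformly chosen holder satisfies

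$$
\mathbb Eu^\xi\le1+p_{r,\ell}(u-1)-p_{r,0}(1-u^{-1})=1-\big(\sqrt{p_{r,0}}-\sqrt{p_{r,\ell}}\big)^2\le1-h.
$$

Hence, given the past and the current categories, the total score $S$ of $n$ workers sampled with replacement satisfies $\mathbb Eu^S\le(1-h)^n$. The same bound holds without replacement, since the expectation of a continuous convex function of the sample sum is then no larger [11, Theorem 4].

Let $S_m$ be the total score in the first $m$ iterations of the visit. The event $\{M\ge m\}$ is determined before the $m$-th sample is drawn, so induction gives

$$
\mathbb E\big[u^{S_m}\mathbf 1_{\{M\ge m\}}\big]\le(1-h)^{mn}.
$$

Consequently $\mathbb P(M\ge m,\ S_m\ge0)\le(1-h)^{mn}$.

A wrong mode occurs in the pool at least as often as $c^*$, and all its copies come from one category. For that category, $S_m\ge0$. A union bound over $\ell$ proves the first inequality, and the second holds because $k\ge1$.

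Finally, the radius in the $m$-th iteration exceeds $|c^*|$ for all large $m$. For such $m$ we have $\{M>m\}\subseteq B_m$, so $\mathbb P(M>m)\to0$. ∎

### 3.2. Convergence without a horizon

The following theorem is our main result.

**Theorem 3.2.** *Let $\eta\in(0,1/4]$, and suppose that*

$$
k(1-h)^n\le\frac{\eta^2}{200}, \tag{3.1}
$$

*which holds whenever $n\ge h^{-1}\log(200k/\eta^2)$. Then, for every adversary satisfying Assumption 1.1, every $x_0$ and $R_0>0$, and every $i\ge0$, the iterates of Algorithm 1 satisfy*

$$
\mathbb E\sup_{i'\ge i}\|x_{i'}-x^*\|^2\le2\,\alpha^{\,i-i_0}\Big(\|x_0-x^*\|^2+\frac\eta5R_0^2\Big), \tag{3.2}
$$

*where*

$$
\alpha=1-(1-2\eta)\min\{\lambda,\eta\},\qquad
i_0=\log_4\Big(1+\frac{5\|x_0-x^*\|^2}{\eta R_0^2}\Big).
$$

We first control the change of $\Phi_j$ over one visit, and then show that $\Phi_j^{1+\nu}$ contracts in expectation. The extra power $\nu$ lets us pass from visits, whose lengths the adversary can influence, to iterations.

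We will use the elementary bounds

$$
4^{-\eta}\le1-\tfrac76\eta,\qquad
0<\nu\le\min\{\eta,\tfrac1{10}\},\qquad
(1+\nu)(16/\eta)^\nu\le2.1. \tag{3.3}
$$

The first holds at $\eta=0$ and $\eta=1/4$, and hence in between by convexity. The second follows from $\alpha\ge1-\eta\ge4^{-\eta}$ and $\alpha\ge1-(1-2\eta)\eta\ge7/8\ge4^{-1/10}$. For the third, $\eta^{-\eta}\le\sqrt2$ on $(0,1/4]$, so its left side is at most $1.1\cdot16^{1/10}\sqrt2<2.1$.

Consider visit $j$, with row $r$, correct value $c^*$, length $M$ and accepted value $c$. Put

$$
y_j=(c^*)^2=\langle a_r,v_j\rangle^2,\qquad t=4^{M-1}s_j.
$$

Thus $t$ is the squared radius at acceptance, $c^2\le t$, and $s_{j+1}=4^{-\eta}t$. We also have $y_j\le\|v_j\|^2$ and $\mathbb E_jy_j\ge\lambda\|v_j\|^2$. Expanding $\|v_j+ca_r\|^2$, as in [17, 12], gives

$$
\Phi_{j+1}=\|v_j\|^2-y_j+(c-c^*)^2+\kappa4^{-\eta}t. \tag{3.4}
$$

Let $L$ be the last iteration of the visit that has a wrong mode, with $L=0$ if there is none. Define the progress and the damage of the visit by

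$$
D_j=(1-4\kappa)y_j+\tfrac76\eta\kappa s_j,\qquad
Z_j=3\cdot4^{L-1}(s_j+y_j)\mathbf 1_{\{L\ge1\}}.
$$

Note that $0\le D_j\le\Phi_j$.

**Lemma 3.3.** *Almost surely, $\Phi_{j+1}\le\Phi_j-D_j+Z_j$.*

*Proof.* By (3.3),

$$
\Phi_j-D_j\ge\|v_j\|^2-y_j+\kappa4^{-\eta}s_j+4\kappa y_j.
$$

In view of (3.4), it suffices to show that

$$
(c-c^*)^2+\kappa4^{-\eta}t\le\kappa4^{-\eta}s_j+4\kappa y_j+Z_j.
$$

There are four cases.

- If $c\ne c^*$, then $L=M$, and the left side is at most $2t+2y_j+\kappa t\le Z_j$.
- If $c=c^*$ and $M=1$, the left side equals $\kappa4^{-\eta}s_j$.
- If $c=c^*$, $M\ge2$ and the preceding mode was correct, then its rejection implies $y_j>t/4$. The left side is at most $4\kappa y_j$.
- If $c=c^*$, $M\ge2$ and the preceding mode was wrong, then $L=M-1$. The left side is at most $4\kappa\cdot4^{L-1}s_j\le Z_j$. ∎

**Lemma 3.4.** *Under (3.1),*

$$
\mathbb E_jZ_j\le\tfrac17\mathbb E_jD_j
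\qquad\text{and}\qquad
\mathbb E_j\Phi_{j+1}^{1+\nu}\le\alpha^{1+\eta}\Phi_j^{1+\nu}.
$$

*Proof.* Set

$$
\tilde Z_j=(1+\nu)(1+Z_j/\Phi_j)^\nu Z_j\ge Z_j.
$$

Since $s_j+y_j\le\Phi_j/\kappa$, we have $1+Z_j/\Phi_j\le(16/\eta)4^{L-1}$ when $L\ge1$. By (3.3) and $4^{1.1}<5$,

$$
\tilde Z_j\le6.3\cdot5^{L-1}(s_j+y_j)\mathbf 1_{\{L\ge1\}}.
$$

Given the row, $y_j$ is fixed and $\mathbb P(L=m)\le\delta^m$ by Lemma 3.1. We sum over $m\ge1$ and then average over the row. Since $\delta\le\eta^2/200\le1/3200$, this gives

$$
\mathbb E_j\tilde Z_j\le\frac{6.3\,\delta}{1-5\delta}(s_j+\mathbb E_jy_j)\le\frac{\eta^2}{30}(s_j+\mathbb E_jy_j). \tag{3.5}
$$

As $D_j\ge\frac{7\eta^2}{30}(s_j+y_j)$, the first claim follows.

Inequality (3.5) also yields

$$
\mathbb E_j[D_j-\tilde Z_j]
\ge\Big(1-\frac{4\eta}5-\frac{\eta^2}{30}\Big)\mathbb E_jy_j+\eta\kappa s_j
\ge(1-\eta)\lambda\|v_j\|^2+\eta\kappa s_j
\ge(1-\eta)\mu\Phi_j.
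$$

By Lemma 3.3 and the mean value theorem,

$$
\Phi_{j+1}^{1+\nu}
\le(\Phi_j-D_j)^{1+\nu}+(1+\nu)(\Phi_j+Z_j)^\nu Z_j
\le\Phi_j^\nu\big(\Phi_j-D_j+\tilde Z_j\big).
$$

Hence $\mathbb E_j\Phi_{j+1}^{1+\nu}\le(1-(1-\eta)\mu)\Phi_j^{1+\nu}$. Bernoulli's inequality gives

$$
\alpha^{1+\eta}\ge1-(1+\eta)(1-2\eta)\mu\ge1-(1-\eta)\mu,
$$

which proves the second claim. ∎

*Proof of Theorem 3.2.* The first $j$ visits contain $j$ acceptances and $T_j-j$ rejections. Therefore $s_j=s_0\,4^{T_j-(1+\eta)j}$. Define

$$
U_j=T_j+\log_4\frac{\Phi_j}{\kappa s_j}=(1+\eta)j+\log_4\frac{\Phi_j}{\kappa s_0}.
$$

Then $U_0=i_0$ and $U_j\ge T_j\ge j$. Since $\alpha^{-1}=4^\nu$,

$$
X_j:=\alpha^{-U_j}\Phi_j=(\kappa s_0)^{-\nu}\alpha^{-(1+\eta)j}\Phi_j^{1+\nu}.
$$

By Lemma 3.4, $(X_j)$ is a nonnegative supermartingale. The stopping time $J=\min\{j:U_j\ge i\}$ is at most $i$, so optional stopping gives

$$
\mathbb E\Phi_J\le\alpha^i\,\mathbb EX_J\le\alpha^{i-i_0}\Phi_0. \tag{3.6}
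$$

Next, Lemmas 3.3 and 3.4 give $\mathbb E_j[\Phi_{j+1}+6Z_j]\le\Phi_j$. Thus $\Phi_j+6\sum_{l<j}Z_l$ is also a nonnegative supermartingale. Optional stopping and monotone convergence yield

$$
\mathbb E\sum_{j\ge J}Z_j\le\tfrac16\mathbb E\Phi_J. \tag{3.7}
$$

We claim that

$$
\sup_{i'\ge i}\|x_{i'}-x^*\|^2\le\sqrt2\,\Phi_J+\sum_{j\ge J}Z_j. \tag{3.8}
$$

If $i'\ge T_J$, then $x_{i'}-x^*=v_j$ for some $j\ge J$. Lemma 3.3 gives $\|v_j\|^2\le\Phi_J+\sum_{l\ge J}Z_l$, as required.

It remains to consider $i\le i'<T_J$. In this case $J\ge1$ and $T_{J-1}\le U_{J-1}<i$, so $x_{i'}-x^*=v_{J-1}$. The length $M=T_J-T_{J-1}$ of visit $J-1$ satisfies

$$
M-1\ge i-T_{J-1}>\log_4\frac{\Phi_{J-1}}{\kappa s_{J-1}}.
$$

It follows that

$$
\Phi_J\ge\kappa s_J=4^{-\eta}\,4^{M-1}\kappa s_{J-1}\ge4^{-\eta}\Phi_{J-1}\ge\|v_{J-1}\|^2/\sqrt2.
$$

This proves (3.8). Combining (3.6)–(3.8) with $\sqrt2+1/6<2$ gives (3.2). ∎

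**Corollary 3.5.** *Under (3.1), $\limsup_i\|x_i-x^*\|^{2/i}\le\alpha$ almost surely. Moreover, if $\eta=1/4$, $n=\lceil h^{-1}\log(3200k)\rceil$ and $R_0\ge\|x_0-x^*\|$, then*

$$
\mathbb E\|x_i-x^*\|^2\le2.1\,(1-\lambda/8)^{i-3}R_0^2\qquad(i\ge3). \tag{3.9}
$$

*In particular, for $\varepsilon\in(0,1)$, mean squared error $\varepsilon R_0^2$ is reached after*

$$
O\Big(\frac{\log(2k)}{\lambda h}\log\frac2\varepsilon\Big)
$$

*replies.*

*Proof.* For every $\alpha'>\alpha$, Markov's inequality and (3.2) show that $\sum_i\mathbb P(\|x_i-x^*\|^2>\alpha'^{\,i})$ is finite. The Borel–Cantelli lemma gives the first claim. For (3.9), use $\alpha\le1-\lambda/8$, $i_0\le\log_421<3$ and $\Phi_0\le1.05R_0^2$. ∎

**Remark 3.6.**

(i) *Comparison with (1.2).* At most one of the $d_0$ sampled rows supplies the update, so $d_0Q_{\min}\le1$. For $\eta\ge\lambda$, our $1-\alpha$ is therefore within a factor $1-2\eta$ of the largest value that $1-\alpha_0$ can take.

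No sharper analysis could remove the horizon from the method of [12]. If category $\ell$ of row $r$ supplies the update with probability $q>0$, then $\mathbb E\|x_i-x^*\|^2\ge q\,e_{r,\ell}^2/\|A_r\|^2$ for every $i\ge1$. The same obstruction is noted for quantile RK in [3, 4].

(ii) *The initial radius.* No bound on $\|x_0-x^*\|$ is needed. A poor choice of $R_0$ enters the number of iterations only logarithmically.

(iii) *Few workers at a time.* The $n$ replies of an iteration can be collected over several communication rounds. Exact linear convergence is thus possible with a single worker per round. If $n\ge N_r$, one can simply poll all holders. The theorem is most useful for large $N_r$, on which $n$ does not depend.

(iv) *Unknown $h$ and $k$.* Let visit $j$ use $n_j$ workers per iteration, sampled with replacement, where $n_j\to\infty$ arbitrarily slowly. Every visit ends by Lemma 3.1, and the proof applies from the visit after which (3.1) always holds. The almost sure rate in Corollary 3.5 is retained.

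### 3.3. Lower bounds

We begin with the contraction factor. Let $d_2\ge2$, $A=I_{d_2}$ and $\pi_1=\lambda\le1/d_2$, with the other rows equally likely. Consider any method that, in $i$ iterations, consults only rows among the first $i$ draws from $\pi$. With probability $(1-\lambda)^i$ it never sees row 1, and it then cannot distinguish the solutions $\pm(1,0,\dots,0)^\top$. Its mean squared error is at least $(1-\lambda)^i$ for one of them, even without adversaries.

The next result concerns the number of workers. It allows unlimited memory and computation, and a free choice of rows.

**Theorem 3.7.** *Let $A=I_{d_2}$. Suppose that every row has category fractions $p_0>p_1=\dots=p_k>0$ with $p_0+kp_1=1$, and put*

$$
\gamma=\frac{(p_0-p_1)^2}{p_1}=\big(1+\sqrt{p_0/p_1}\big)^2h.
$$

*Consider any randomized algorithm that makes at most $W$ adaptive queries and returns $\hat x$. Each query names a row and a point, and is answered by an independent, uniformly chosen holder whose identity is not revealed. Let $\mathcal R$ be the supremum of $\mathbb E\|\hat x-x^*\|^2$ over $\|x^*\|\le1$ and over fixed errors $e_{r,\ell}$. Then:*

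*(i) $\mathcal R\ge\frac14e^{-\gamma W/d_2}$.*

*(ii) $\mathcal R\ge\frac1{16}$ whenever $W\le d_2\log(k+1)/(64\gamma)$.*

*Proof.* See Appendix A. ∎

Algorithm 1 with sampling with replacement belongs to this class. For $A=I_{d_2}$ and uniform $\pi$ we have $\lambda=1/d_2$, and $\gamma=O(h)$ when $p_0/p_1$ is bounded. In this regime, part (i) shows that the reply count in Corollary 3.5 has the optimal dependence on $d_2$, $h$ and $\varepsilon$.

Part (ii) accounts for the dependence on $k$. With $x_0=0$ and $R_0=1$, the right side of (3.9) is below $1/16$ at $i=35d_2$. Any method in this class that uses $n$ replies per iteration and satisfies (3.9) must therefore have

$$
n>\frac{\log(k+1)}{2240\,\gamma}.
$$

For bounded $p_0/p_1$, this matches the choice of $n$ in Corollary 3.5 up to a constant factor.

## 4. Conclusion and future work

Requiring more votes for larger steps removes the horizon from the mode-based Kaczmarz method. The resulting algorithm converges at nearly the noiseless rate for every matrix of full column rank, with a fixed number of workers per iteration, and it never has to identify an adversarial worker.

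The results are theoretical, and the numerical constants have not been optimized. As in the analysis of [12], reliable workers are assumed to return identical values. It would be useful to allow small discrepancies among them. Other open questions are the optimal dependence of $n$ on $\eta$, and whether the factor $\log(1/\lambda)$ in Appendix B can be avoided.

## Appendix A. Proof of Theorem 3.7

We use two standard tools: Assouad's hypercube argument and a second-moment bound for mixtures.

Write $d=d_2$. Choose a set $\mathcal Z$ of $k+1$ distinct numbers $z$ with $1/(2d)\le z^2\le1/d$. We require that it contain $\pm d^{-1/2}$ and at least $k/2$ numbers of each sign. For $x^*\in\mathcal Z^d$, let the $k$ adversarial categories of row $r$ answer as if $b_r$ were, respectively, the $k$ elements of $\mathcal Z$ other than $x^*(r)$.

After adding the $r$-th coordinate of the query point, a reply for row $r$ has law $P_{x^*(r)}$. Here $P_z$ puts mass $p_0$ on $z$ and mass $p_1$ on every other element of $\mathcal Z$.

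Let $W_r$ be the number of queries to row $r$. Let $G_r$ be the event that $\hat x(r)$ and $x^*(r)$ have different signs, counting zero as positive. On $G_r$, coordinate $r$ contributes at least $x^*(r)^2$ to the squared error.

**Part (i).** Draw $x^*$ uniformly from $\{\pm d^{-1/2}\}^d$. For $z\ne z'$,

$$
\mathrm{KL}(P_z,P_{z'})=(p_0-p_1)\log(p_0/p_1)\le\gamma.
$$

Suppose that the solutions $\omega$ and $\omega'$ differ only in coordinate $r$. By the chain rule, the divergence between their transcript laws is at most $\gamma\,\mathbb E_\omega W_r$.

The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$. It gives

$$
\mathbb P_\omega(G_r)+\mathbb P_{\omega'}(G_r)\ge\tfrac12e^{-\gamma\mathbb E_\omega W_r}.
$$

Average over $\omega$ and $r$. By Jensen's inequality and $\sum_rW_r\le W$,

$$
\mathcal R\ge\frac1d\sum_r\mathbb P(G_r)\ge\tfrac14e^{-\gamma W/d}.
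$$

**Part (ii).** Draw the coordinates of $x^*$ independently. For each, choose a uniform sign and then a uniform element of $\mathcal Z$ with that sign. Put

$$
\Delta=p_0-p_1,\qquad m_0=\frac{\log(k+1)}{8\gamma},\qquad m=\lfloor m_0\rfloor.
$$

With respect to the uniform law $V$ on $\mathcal Z$, the law $P_z$ has density $g_z=1+\Delta\big((k+1)\mathbf 1_{\{z\}}-1\big)$. Therefore

$$
\mathbb E_Vg_z^2=1+k\Delta^2\le1+\gamma,\qquad
\mathbb E_Vg_zg_{z'}=1-\Delta^2\in[0,1]\quad(z\ne z').
$$

Let $P_+$ and $P_-$ be the laws of $m$ replies for one row, given the sign of the corresponding coordinate. Each is a uniform mixture of at least $k/2$ laws $P_z^{\otimes m}$. Expanding the square of its density gives

$$
\chi^2(P_\pm,V^{\otimes m})\le\frac2k\big((1+\gamma)^m-1\big)\le\frac2k\big((k+1)^{1/8}-1\big)\le\frac14.
$$

By Cauchy–Schwarz, total variation distance is at most $\frac12\sqrt{\chi^2}$. Hence $P_+$ and $P_-$ are within total variation distance $1/2$ of each other. Any guess of the sign of $x^*(r)$ from $m$ replies for row $r$ and independent data is thus wrong with probability at least $1/4$.

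One such guess is obtained by generating the replies for all other rows in advance and running the algorithm. We return the sign of $\hat x(r)$, unless the algorithm attempts an $(m+1)$-st query to row $r$, in which case we stop and guess positive. It follows that

$$
\mathbb P(G_r)+\mathbb P(W_r>m_0)\ge\tfrac14.
$$

At most $W/m_0\le d/8$ rows can have $W_r>m_0$. Summing over $r$ gives $\sum_r\mathbb P(G_r)\ge d/8$, and therefore $\mathcal R\ge1/16$. ∎

## Appendix B. Convex finite sums

Let $f_1,\dots,f_{d_1}$ be convex functions on $\mathbb R^{d_2}$ with $\Lambda$-Lipschitz gradients and a common minimizer $x^*$. Suppose that $\sum_r\pi_rf_r$ is $\lambda\Lambda$-strongly convex, where $0<\lambda\le1$.

A reliable holder of $f_r$ now returns the vector $c^*=-\nabla f_r(x)/\Lambda$, and Assumption 1.1 is read with vector replies. In Algorithm 1, accept the mode $c$ when $\|c\|\le R_i$, and in that case set $x_{i+1}=x_i+c$.

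**Theorem B.1.** *If $k(1-h)^n\le\lambda\eta^2/200$, then (3.2) holds for this method. Thus $O\big(h^{-1}\log(k/(\lambda\eta))\big)$ workers per iteration suffice.*

*Proof.* Put $y_j=-\langle c^*,v_j\rangle$. Convex functions with $\Lambda$-Lipschitz gradients satisfy [18, Theorem 2.1.5]

$$
\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\Lambda^{-1}\|\nabla f(x)-\nabla f(x')\|^2.
$$

Taking $x'=x^*$ and using Cauchy–Schwarz gives $\|c^*\|^2\le y_j\le\|v_j\|^2$. Strong convexity gives $\mathbb E_jy_j\ge\lambda\|v_j\|^2$.

A correct step satisfies $\|v_j+c^*\|^2\le\|v_j\|^2-y_j$. Any accepted step satisfies

$$
\|v_j+c\|^2\le2\|v_j\|^2+2t\le\|v_j\|^2-y_j+2\|v_j\|^2+2t.
$$

If the mode preceding the acceptance was correct, then $y_j\ge\|c^*\|^2>t/4$. The four cases of Lemma 3.3 therefore go through with the same $D_j$ and with

$$
Z_j=3\cdot4^{L-1}\big(s_j+\|v_j\|^2\big)\mathbf 1_{\{L\ge1\}}.
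$$

Lemma 3.1 is unchanged, and $s_j+\|v_j\|^2\le\Phi_j/\kappa$. The calculation leading to (3.5) now gives

$$
\mathbb E_j\tilde Z_j\le\frac{\lambda\eta^2}{30}\big(s_j+\|v_j\|^2\big)\le\frac{\eta^2}{30}\big(s_j+\mathbb E_jy_j\big).
$$

This is the bound in (3.5), so the rest of the proofs of Lemma 3.4 and Theorem 3.2 applies without change. ∎
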